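# The limits of separating lifted bottleneck covers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atamtürk and Muñoz introduced lifted bottleneck cover inequalities for the lot–sizing polytope. They separated them in polynomial time when capacities are constant and only variables indexed after the cover are lifted. We determine how many distinct capacities such an algorithm can tolerate. With two, all valid liftings of this form can be separated in polynomial time, and their closure has a compact extended formulation. With three, separation is strongly $\mathcal{NP}$–hard, both for the original inequalities and for every larger class of valid liftings from zero. On $n$ periods the closure can then require linear extended formulations of size $2^{\Omega(\sqrt n/\log n)}$, although the lot–sizing polytope itself has one of polynomial size.

## 1. Introduction

The capacitated lot–sizing problem asks for a cheapest production plan that meets known demands over $n$ periods, where producing in a period incurs a setup and is limited by a capacity. The problem is $\mathcal{NP}$–hard in general [6]. The dynamic programming approach of Florian and Klein [5] solves it in polynomial time when the number of distinct capacities is fixed.

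Cutting planes for this problem matter because it is embedded in larger planning models. Atamtürk and Muñoz [2] introduced bottleneck cover inequalities, an explicit case of the submodular inequalities of Wolsey [18], and lifted them with a lower bound $\phi$ on the lifting function $\Phi$. For constant capacities they gave an $O(n^5)$ algorithm separating the inequalities whose lifted variables follow the cover. For other capacities they used a heuristic, and they proposed better separation and stronger bounds than $\phi$ as directions for research. Atamtürk et al. [1] later extended covers of this kind to more general path networks.

The closest complexity results concern a single 0–1 knapsack. Separation is $\mathcal{NP}$–hard for covers (Klabjan et al. [13]), lifted covers (Gu et al. [10]) and several related classes (Del Pia et al. [4]). However, Hojny and Roy [12] show that, for every fixed number of distinct weights, lifted minimal covers can be separated in polynomial time and expressed by a compact extended formulation.

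Here we show that lot–sizing behaves differently, and that the change occurs between two and three capacities. For two capacities we extend the separation result of [2] to exact lifting of the variables that follow the cover (Theorem 1). For three capacities we realize the anti-blocker of an arbitrary stable set polytope as a section of the closure (Theorem 2). This section is the same for a small class of facets from [2] as for all valid liftings from zero. Hence no improvement of $\phi$ escapes the resulting lower bounds (Corollary 1).

We write $[i,k]=\{i,\dots,k\}$, $t^+=\max\{t,0\}$ and $v(S)=\sum_{i\in S}v_i$. As in [2], we eliminate inventories and reverse time. The feasible set becomes

$$F=\{(x,y)\in\{0,1\}^n\times\mathbb R^n_+:\ y([1,j])\le u_j,\ \ y_j\le a_jx_j,\ \ j\in[1,n]\},$$

where $a_j$ is a capacity and $u_j$ a cumulative demand. Its linear relaxation is $LF$. Period $j$ is *open* if $x_j=1$ and *full* if also $y_j=a_j$.

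Section 2 computes the lifting function for the periods after a cover. Section 3 treats two and three capacities, and Section 4 concludes.

## 2. Polyhedral analysis

**Assumptions.** *The data are rational and normalized as in [2]. With $u_0=0$, for all $j\in[1,n]$,*

**(A1)** $0<a_j\le u_j$,

**(A2)** $0\le u_j-u_{j-1}\le a_j$.

The following consequence of the regeneration argument of [5] is standard.

**Proposition 1.** *If the number of distinct capacities is fixed, then $conv(F)$ has a linear extended formulation of polynomial size.*

*Proof.* At a vertex, call period $i$ partial if $0<y_i<a_i$. Each partial period has a tight constraint $y([1,h])\le u_h$ with $h\ge i$ and with $h$ before the next partial period, if there is one. Otherwise $y$ could be perturbed in both directions. Thus every prefix sum of $y$ equals $u_h\pm a(R)$ for some $h\in[0,n]$ and $R\subseteq[1,n]$. There are polynomially many such numbers. Use them as the states of a layered network whose arcs are the feasible choices of $(x_j,y_j)$. Then $conv(F)$ is a linear image of its unit flow polytope. □

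### 2.1. Bottleneck covers and their liftings

For a nonempty $S\subseteq[1,n]$ with largest element $p$, put

$$\sigma_j=u_j+a(S\cap[j+1,n])-u_p,\qquad \lambda_i=\min_{0\le j<i}\sigma_j,\qquad \rho_i=(a_i-\lambda_i)^+$$

for $j\in[0,n]$ and $i\in S$. Since $\sigma_j\ge\sigma_{j-1}$ for $j\notin S$, these $\lambda_i$ agree with those of [2].

We call $S$ a *cover* if $\lambda_p>0$. Only such bottleneck covers can define facets, and only they are lifted in [2]. For a cover, $\sigma_j>0$ for $j<p$, $\sigma_p=0$, and $\sigma_j\ge0$ for $j>p$. The min–max formula [2, (1)] states that, for $Q\subseteq S$,

$$\max_{(x,y)\in F}y(S\setminus Q)=u_p-\max_{0\le j\le p}\{a(Q\cap[j+1,n])-\sigma_j\}.\tag{1}$$

The bottleneck cover inequality is

$$\sum_{i\in S}\big(y_i+\rho_i(1-x_i)\big)\le u_p.\tag{2}$$

**Definition 1.** *A* lifting *of the cover $S$ is any inequality*

$$\sum_{i\in S}\big(y_i+\rho_i(1-x_i)\big)+\sum_{\ell\in T}(\pi_\ell x_\ell+\mu_\ell y_\ell)\le u_p,\qquad T\subseteq[1,n]\setminus S,\tag{3}$$

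*that is valid for $F$. It is* forward *if $T\subseteq[p+1,n]$.*

This includes every way of lifting variables fixed at zero, whether sequential or simultaneous, exact or approximate.

Let $S^+=\{i\in S:\rho_i>0\}$, and let $\delta_\ell=u_\ell-u_p$ for $\ell>p$. Over $i\in S^+$, let $\bar\alpha_q$ be the sum of the $q$ largest $\rho_i$, and $\bar\beta_q$ the sum of the $q$ smallest $\lambda_i$.

**Definition 2.** *A forward lifting is* simple *if (2) defines a facet when the variables of $T$ are fixed at zero, and each $\ell\in T$ has an index $q\in[1,|S^+|]$ with*

$$(\pi_\ell,\mu_\ell)=(-\delta_\ell-\bar\alpha_q,\,1),\qquad \bar\beta_{q-1}<a_\ell-\delta_\ell-\bar\alpha_q\le\bar\beta_q.\tag{4}$$

These pairs form the first case of the set $H^2_\ell$ in [2]. Simple liftings therefore belong to the class separated there for constant capacities.

### 2.2. The lifting function

For $Q\subseteq S^+$ let $\lambda^\circ(Q)=\lambda(Q)-\max_{i\in Q}\lambda_i$, with $\lambda^\circ(\emptyset)=0$. Define

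$$\Psi(t)=\min_{Q\subseteq S^+}\max\{\lambda^\circ(Q),\ t-\rho(Q)\}.\tag{5}$$

This function is nondecreasing and vanishes for $t\le0$.

**Lemma 1.** *For $t\le u_p$, the least slack of (2) over the points of $F$ with $y(S)\le u_p-t$ is $\Psi(t)$.*

*Proof.* We may open all of $S\setminus S^+$ and set the variables outside $S$ to zero. Let $Q\subseteq S^+$ be the set of closed elements. If $Q=\emptyset$, the inner maximum in (1) is zero. Otherwise let $i=\min Q$. The indices $j<i$ give $a(Q)-\lambda_i$, and the others give at most $a(Q)-a_i$, which is smaller. In both cases the maximum is $\lambda^\circ(Q)+\rho(Q)$. So the least slack for this $Q$ is $\max\{\lambda^\circ(Q)+\rho(Q),t\}-\rho(Q)$. □

**Lemma 2.** $\Psi(t_1)+\Psi(t_2)\le\Psi(t_1+t_2)$ *for $t_1,t_2\ge0$.*

*Proof.* Let $Q=\{q_1,\dots,q_k\}$, in nondecreasing order of $\lambda$, attain $\Psi(t_1+t_2)$. If $Q=\emptyset$, use $\Psi(t_i)\le t_i$. Otherwise let $j$ be the least index with $t_1\le a(\{q_1,\dots,q_j\})$, or $j=k$ if there is none. Put $Q_1=\{q_1,\dots,q_j\}$ and $Q'=Q_1\setminus\{q_j\}$. Then $t_1\ge a(Q')$ and

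$$\Psi(t_1)\le z:=\max\{\lambda(Q'),\,t_1-\rho(Q_1)\}.$$

If $z=\lambda(Q')$, then $z\le t_1-\rho(Q')$, and we take $Q_2=Q\setminus Q'$. Otherwise $z=t_1-\rho(Q_1)$, and we take $Q_2=Q\setminus Q_1$; in this case $z\le\lambda(Q_1)$ or $Q_2=\emptyset$. In every case

$$z+\max\{\lambda^\circ(Q_2),\,t_2-\rho(Q_2)\}\le\max\{\lambda^\circ(Q),\,t_1+t_2-\rho(Q)\}.\qquad□$$

The next proof is the usual superadditive lifting argument [11, 17], arranged as in [2, Lemma 2].

**Proposition 2.** *For $T\subseteq[p+1,n]$, inequality (3) is valid if and only if $\pi_\ell+\mu_\ell v\le\Psi(v-\delta_\ell)$ for all $\ell\in T$ and $0\le v\le a_\ell$.*

*Proof.* For necessity, take a minimizer in Lemma 1 for $t=v-\delta_\ell$ that vanishes outside $S$, and open $\ell$ with $y_\ell=v$.

For sufficiency, let $(x,y)\in F$ and $T'=\{\ell\in T:y_\ell>\delta_\ell\}$. Put $t=\sum_{\ell\in T'}(y_\ell-\delta_\ell)$. The constraint indexed by $\max(T'\cup\{p\})$ gives $y(S)\le u_p-t$. By Lemmas 1 and 2, the slack of (2) is at least $\sum_{\ell\in T'}\Psi(y_\ell-\delta_\ell)$, which bounds the sum of the lifted terms. □

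*Example 1.* Take the data $u=(4,8,11,12,13)$, $a=(4,4,4,2,8)$ and $S=[1,4]$ from [2, Example 2]. Then $\lambda=\rho=(2,2,2,1)$ and $\delta_5=1$. At $y_5=6$ the exact lifting value is $\Psi(5)=2$, whereas the bound of [2] is $\phi_5(6)=1$. □

*Remark 1.* With unrestricted capacities, even evaluating $\Psi$ is $\mathcal{NP}$–hard; compare [3] for sequential lifting of knapsack covers. Take a subset sum instance $w_3\ge\dots\ge w_p>0$ with target $0<t\le\sum_{i\ge3}w_i$. Set $w_1=w_2=1+2\sum_{i\ge3}w_i$ and $w_{p+1}=0$. For $j\le p$ let $a_j=2w_j$ and $u_j=2w([1,j])-w_1+w_{j+1}$, and let $a_{p+1}=u_{p+1}=u_p$. For $S=[1,p]$ we get $\lambda_i=\rho_i=w_i$. A set $Q$ certifies $\Psi(w_1+2t)\le t$ exactly when it contains just one of the periods $1,2$ and its other weights sum to $t$. □

## 3. Special cases

### 3.1. Two–capacity case

**Theorem 1.** *Suppose there are at most two distinct capacities. Given a point of $LF$, a most violated forward lifting can be found in polynomial time. The set of points of $LF$ that satisfy all forward liftings has a linear extended formulation of polynomial size.*

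*Proof.* Let the capacities belong to $\{c,A\}$, where $c<A$, and fix a cover $S$. Let $b_1\le\dots\le b_k$ be the values $\lambda_i$ of the elements of $S^+$ with capacity $c$. These are the last $k$ elements of $S$ with that capacity, in reverse order. Put $b_j=c$ for $j>k$ and $\bar b_j=b_1+\dots+b_j$. Let $\rho^*$ be the value $\rho_i$ of the last element of $S$ with capacity $A$, or zero if there is none. It is the largest such value. We claim that

$$\Psi(t)=\min_{0\le j\le k}\{\bar b_j+(t-\gamma_j)^+\}\quad\text{for }t\le A,\qquad \gamma_j:=jc+\max\{\rho^*,\,c-b_{j+1}\}.\tag{6}$$

Suppose a set $Q$ in (5) has an element $i\ne\min Q$ of capacity $A$. Its value is then at least $\lambda_i\ge(t-\rho_i)^+$, the value of $\{i\}$. So we need only consider $\emptyset$ and sets consisting of a first element followed by $j$ elements of capacity $c$. Depending on whether the first element has capacity $A$ or $c$, such a set has value at least

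$$\bar b_j+(t-jc-\rho^*)^+\qquad\text{or}\qquad \bar b_j+\big(t-jc-(c-b_{j+1})\big)^+.$$

The empty set has value $t^+\ge(t-\gamma_0)^+$. Conversely, the last $j$ elements of capacity $c$, together with the element defining $\rho^*$ if $\rho^*>0$, have value at most the first expression. For $j<k$, the last $j+1$ elements of capacity $c$ attain the second. This proves (6).

The number $d_j=\gamma_j-\gamma_{j-1}-b_j$ is the median of $\rho^*$, $c-b_j$ and $c-b_{j+1}$. It is therefore nonnegative and nonincreasing in $j$. The right side of (6) is zero up to $\gamma_0$ and has slope one after $\gamma_k$. Between $\gamma_{j-1}$ and $\gamma_j$ it rises with slope one for a length $b_j$ and is then flat for a length $d_j$.

For $\ell>p$ put $t_\ell=a_\ell-\delta_\ell$. If $j\in[1,k]$ and $\gamma_{j-1}<t_\ell$, let $\kappa_{\ell j}$ be the slope of the chord of $\Psi$ from $\gamma_{j-1}$ to $\min\{\gamma_j,t_\ell\}$. Set $\kappa_{\ell0}=0$, and $\kappa_{\ell j}=1$ in all remaining cases. These slopes are nondecreasing in $j$, because $b_j/(b_j+d_j)$ is nondecreasing and truncating a chord cannot lower its slope. The chords lie below $\Psi$, so they give its convex envelope on $-\delta_\ell\le t\le t_\ell$. By Proposition 2, the largest left side of a forward lifting of $S$ at $(x,y)\in LF$ is

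$$\sum_{i\in S}\big(y_i+\rho_i(1-x_i)\big)+\sum_{j=0}^k\ \sum_{\ell>p}(\kappa_{\ell,j+1}-\kappa_{\ell j})\big(y_\ell-(\delta_\ell+\gamma_j)x_\ell\big)^+.\tag{7}$$

As in [2], we maximize over $S$ by a longest path computation. Fix $p$ and $\rho^*$, and decide membership in $S$ for $i=1,\dots,p$ in turn. The state after period $i$ records:

- the number of elements of each capacity still to be chosen, which determines $\sigma_i$;
- the value $\min_{j\le i}\sigma_j$;
- the values $\min\{c,\lambda\}$ of the two most recently chosen elements of capacity $c$, initially both $c$.

Each entry, and $\rho^*$, has polynomially many possible values. We allow only paths that keep $\sigma_i>0$ for $i<p$, choose $p$, end with zero counts, and produce the prescribed $\rho^*$.

The $j$th term of the double sum in (7) depends only on $j,b_j,b_{j+1},b_{j+2}$. For $j\ge1$ we charge it to the arc choosing the $j$th last element of capacity $c$, and for $j=0$ to a final arc. The terms of the first sum are charged when their elements are chosen. The length of a path then equals (7), which proves the first claim.

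Every arc length is a linear function of $(x,y)$ plus a nonnegative combination of positive parts of linear functions. Hence the condition that no path is longer than $u_p$ can be written with node potentials and one variable for each positive part, in the manner of Martin [15]. This proves the second claim. □

*Remark 2.* The first two components of the state suffice to separate the unlifted inequalities (2) for any fixed number of capacities. The hardness below is thus caused by lifting. □

### 3.2. Three–capacity case

**Theorem 2.** *Let $G$ be a graph on $[1,m]$, with $m$ larger than an absolute constant. One can construct in polynomial time an instance with $n=\Theta(m^2)$ periods, three distinct capacities and polynomially bounded integer data, and an affine map $z$ from the cube $\{\omega\in\mathbb R^m:0\le\omega\le1\}$ to $LF$, such that:*

1. *if $\omega(I)\le1$ for every stable set $I$ of $G$, then $z(\omega)$ satisfies every lifting of every cover;*
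2. *otherwise $z(\omega)$ violates a simple lifting that defines a facet of $conv(F)$.*

A cover will encode a sequence of labels in its values $\lambda_i$. Consecutive labels interact through (2). Distant labels interact through the sorting in $\bar\alpha_q$, because two nearly equal capacities bring their values $\rho_i$ close together. The third capacity belongs to the lifted periods and to period 1.

Throughout, put

$$N=2m^2+1,\qquad \bar k=m^2-m,\qquad D=N^5,\qquad A=N^8,\qquad \varepsilon=N^{-12}.$$

All constants in $O(\cdot)$ are absolute.

**Label sequences.** We use a standard grid encoding of stable sets; compare Marx [16]. A *label* is a number $t=3\xi(t)+\eta(t)$ with $\xi(t),\eta(t)\in\{0,1\}$. Number the cells of an $m\times m$ array row by row. A label is *admissible* in row $h$ and column $h'$ if it has $\xi=\eta$ when $h=h'$, and differs from $4$ when $hh'$ is an edge.

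A sequence of labels $t_1,\dots,t_{N+1}$ is *consistent* if:

- $t_1=t_{N+1}=0$;
- for each cell $k$, $t_{2k}=t_{2k+1}$ and this label is admissible in cell $k$;
- $\eta(t_{2k+1})=\eta(t_{2k+2})$ whenever cells $k$ and $k+1$ share a row.

For $g\in[1,N]$, let $R_g$ be the set of pairs that satisfy the conditions involving only $t_g$ and $t_{g+1}$. Then $(0,0)\in R_g$, and consistency means that $(t_g,t_{g+1})\in R_g$ for all $g$.

The sequence is *monotone* if $t_{2k}\le t_{2k+2m+1}+1$ for $k\in[1,\bar k]$. For a consistent sequence this says that $\xi$ does not decrease down any column. Let $I(t)=\{k\in[1,m]:\xi(t_{2k+1})=1\}$.

**Lemma 3.** *The sets $I(t)$ of consistent monotone sequences are exactly the stable sets of $G$.*

*Proof.* If $h,h'\in I(t)$, then $\xi=1$ throughout columns $h$ and $h'$. The diagonal cell forces $\eta=1$ throughout row $h$. So the cell in row $h$ and column $h'$ has label $4$, and $hh'$ is not an edge. Conversely, for a stable set $I$, put $\xi=1$ exactly in the columns of $I$ and $\eta=1$ exactly in the rows of $I$. □

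**The instance.** Let $c_g=4D$ for odd $g$ and $c_g=4D+20m+11$ for even $g$. Put $P_g=c_1+\dots+c_g$, so that $4Dg\le P_g\le4Dg+D$ for $g\le N$. For $k\in[1,\bar k]$ let

$$K_k=\{1,3,\dots,2k+2m+1\}\cup\{2,4,\dots,2k-2\}.$$

The *group* $C_g$ has one period $(g,s,t)$ for each $(s,t)\in R_g$, listed in nondecreasing order of $t$. The periods appear in the following order, with $u_j=A+r_j$.

| periods $j$ | $a_j$ | $r_j$ |
|---|---|---|
| $1$ | $A$ | $0$ |
| $H=[2,N+1]$ | $4D$ | $0$ |
| $(g,s,t)\in C_g$, for $g=1,\dots,N-1$ | $c_g$ | $P_g-10g+t$ |
| $C_N$ | $c_N$ | $P_N-2D$ |
| $\ell_0$ | $A$ | $4DN+2D$ |
| $\ell_k$, for $k=1,\dots,\bar k$ | $A$ | $4DN+c(K_k)-D$ |

Since labels lie between 0 and 4, (A1) and (A2) hold. Periods of capacity $A$ are *large*, the others are *small*, and $\ell_0,\dots,\ell_{\bar k}$ are the *tails*. Fix $U=O(N^6)$ that bounds both $r_n$ and the total capacity of the small periods.

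**The point.** Let $L_g=2D-10(g-1)$ and $W_g=N^3(N^2-g)$. For $i=(g,s,t)$ define

$$w_i=W_g+2s+|\{k\in[1,\bar k]:g\in K_k\}|,\qquad e_i=2sL_g+s^2+tW_{g+1}+t^2-\omega'_g\,\xi(t),$$

where $\omega'_{2k}=\omega_k/m$ for $k\in[1,m]$, and $\omega'_g=0$ otherwise. On $H$ let $e_i=0$, except that

$$e_2=\Gamma:=\sum_{g=1}^NL_gW_g+\bar kD+\frac1m.$$

The point $z(\omega)=(x,y)$ has

$$x_1=0,\qquad x_i=1\ \ (i\in H),\qquad x_i=\tfrac12+\varepsilon w_i\ \ (i\in C_g),\qquad x_{\ell_0}=\tfrac12-\bar k\varepsilon,\qquad x_{\ell_k}=\varepsilon\ \ (k\ge1).$$

We set $y_i=a_ix_i-\varepsilon e_i$ for small periods and $y_i=Ax_i$ for large ones. Here $0\le w_i=O(N^5)$ and $0\le e_i=O(N^{11})$. Total production is at most $U+A/2\le A$, so $z(\omega)\in LF$.

**Regular covers.** Call $S$ *regular* if it consists of period 1, all of $H$, and one period $(g,s_g,t_{g+1})$ from each group. Put $t_1=0$, and note that $t_{N+1}=0$. We denote the chosen period of $C_g$ by $(g)$, and we identify a set of group indices with the corresponding chosen periods.

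For regular $S$ we have $\sigma_0=\sigma_1=4DN+2D$. The value falls by $4D$ in each period of $H$, reaching $\sigma_{N+1}=2D$. For $g<N$ it equals $L_{g+1}+t_{g+1}$ at period $(g)$. These values are positive and decreasing, so $S$ is a cover, $S^+=S\setminus H$, and

$$\lambda_{(g)}=L_g+t_g,\qquad \rho_{(2j+1)}=2D+20j-t_{2j+1},\qquad \rho_{(2k)}=2D+20(k+m)+1-t_{2k}.\tag{8}$$

Expanding the products and using $t_1=t_{N+1}=0$ gives

$$\sum_{g=1}^N\big(\lambda_{(g)}w_{(g)}-e_{(g)}\big)-\Gamma-\sum_{k=1}^{\bar k}\big(\lambda(K_k)-D\big)=\frac{\omega(I(t))-1}{m}-\sum_{g=1}^N(s_g-t_g)^2.\tag{9}$$

**Excluding the other covers.** Write an arbitrary lifting of an arbitrary cover $S$ as

$$\sum_{j=1}^n(\pi_jx_j+\mu_jy_j)\le\Delta:=u_p-\rho(S),\tag{10}$$

where $(\pi_j,\mu_j)=(-\rho_j,1)$ for $j\in S$. Let $f_j(v)=\pi_j+\mu_jv$. A period with $x_j>0$ contributes $x_jf_j(y_j/x_j)$ to the left side. Let $V$ be the left side at $z(\omega)$ minus $\Delta$.

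**Lemma 4.** *If $V>0$, then $S$ has exactly one large period.*

*Proof.* A set of small periods has $\sigma_0\le U-A<0$ and is not a cover. Suppose $S$ has at least two large periods. Then $p$ is a tail, and $\sigma_j\ge2A-u_p\ge A-U$ for all $j<p$. Thus $\rho_i=0$ for small $i$ and $\rho_i\le U$ for large $i$. There are at most $N$ large periods, so $\Delta\ge A-NU\ge2U$.

Validity at the point where only the large period $j$ is open, and is full, gives $f_j(A)\le\Delta$. So the large periods contribute at most $\Delta/2$ at $z(\omega)$.

We also have $f_j(v)\le v$ for $0\le v\le a_j$. This is clear for $j\in S$. For $j\notin S$, take a point with exactly $S$ open and $y(S)=u_p$. Remove its earliest $v$ units of production and produce them in period $j$. The result is feasible by (A1) and (A2), and (3) gives $f_j(v)\le v$. Hence the small periods contribute at most $U\le\Delta/2$, and $V\le0$. □

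Now suppose that $S$ has a single large period $o$. Let $S'=S\setminus\{o\}$, $S_H=S\cap H$ and $S_C=S'\setminus H$. Put $\nu_i=a_i-\rho_i=\min\{a_i,\lambda_i\}$.

If $o$ is a tail, then $o=p$ and $\sigma_j-\sigma_0\ge A-U>0$ for $1\le j<p$, so all $\lambda_i$ equal $\sigma_0$. Whether $o$ is a tail or period 1, we have $\lambda_o=\sigma_0=a(S')-r_p<A$. Therefore

$$\rho_o=u_p-a(S'),\qquad \Delta=\nu(S').$$

We test (10) on two kinds of feasible points. First, make $S'$ full and open one more small period $j\notin S$. This shows that $f_j(v)\le0$ for $0\le v\le a_j$.

Second, for a tail $\ell$, in $S$ or not, put $\bar r_\ell=r_\ell-a(S_H)\ge2D$. Make $\ell$ and $S_H$ full, and open a set $K\subseteq S_C$ with total production $\min\{a(K),\bar r_\ell\}$. This shows that

$$f_\ell(A)\le\nu(S_C)-\theta_\ell,\qquad \theta_\ell:=\max_{K\subseteq S_C}\big(\min\{a(K),\bar r_\ell\}-\rho(K)\big).\tag{11}$$

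Each $\theta_\ell$ is a nonnegative integer.

At $z(\omega)$, a period $i\in S'$ contributes $\nu_ix_i-\varepsilon e_i$, period 1 contributes nothing, and the $x_\ell$ of the tails sum to $1/2$. Consequently

$$V\le\varepsilon\sum_{i\in S_C}(\nu_iw_i-e_i)-\varepsilon\, e(S_H)-\sum_{k=0}^{\bar k}x_{\ell_k}\theta_{\ell_k}.\tag{12}$$

**Lemma 5.** *If $V>0$, then $S$ is regular.*

*Proof.* By Lemma 4, inequality (12) applies, and it forces $S_C\ne\emptyset$. Its first term is $O(\varepsilon N^{11})<1/4<x_{\ell_0}$, so $\theta_{\ell_0}=0$. Taking $K=\{i\}$ in (11) and using $\rho_i<a_i$ gives, for every $i\in S_C$,

$$2D+4D\,|H\setminus S|=\bar r_{\ell_0}\le\rho_i<a_i<6D.$$

Hence $H\subseteq S$ and $e(S_H)=\Gamma$. Moreover,

$$\nu_i=\lambda_i\le2D+20m+11<3D\qquad(i\in S_C).\tag{13}$$

Let $J=\sum_{g=1}^N(N^2-g)\,|S\cap C_g|$ and $J^*=\sum_{g=1}^N(N^2-g)$. We claim that $|S_C|\le N$, and that $J\le J^*-1$ unless $S$ is regular.

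Suppose first that $o$ is a tail. Then $\bar r_o\le4D(N-1)$, because each $K_k$ omits a group. By (13), $a(S_C)-\bar r_o=\sigma_0<3D$. Thus $|S_C|\le N-1$ and $J\le N^3-N^2<J^*$.

Suppose next that $o=1$. Then $\sigma_0=\sigma_1>\dots>\sigma_{N+1}$, and

$$\sigma_j=\sigma_{N+1}+r_j-a(S_C\cap[1,j])\qquad(j\ge N+1).$$

The first element of $S_C$ therefore has $\lambda_i=\sigma_{N+1}$, so $\sigma_{N+1}<3D$. Let $j$ be the last period of $C_g$. From $\sigma_j\ge0$ we get $a(S_C\cap[1,j])<P_g+3D\le4D(g+1)$. So for every $g$, the first $g$ groups contain at most $g$ elements of $S$. It follows that $|S_C|\le N$ and $J\le J^*$, with $J=J^*$ only if $S$ is regular. This proves the claim.

Finally, (13) gives

$$\sum_{i\in S_C}\nu_iw_i\le(2D+O(N))\big(N^3J+O(N^2)\big)=2N^8J+O(N^7),$$

whereas $\Gamma\ge(2D-10N)N^3J^*=2N^8J^*-O(N^7)$. If $J\le J^*-1$, the right side of (12) is negative, a contradiction. □

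*Proof of Theorem 2.* *1.* Suppose some lifting has $V>0$. Its cover is regular by Lemma 5. For $k\ge1$ we have $\bar r_{\ell_k}=c(K_k)-D$. In (11) use the set $K_k$, and also the set obtained from it by replacing $2k+2m+1$ with $2k$. Both have capacity at least $\bar r_{\ell_k}$. By (8),

$$\theta_{\ell_k}\ge\lambda(K_k)-D+(t_{2k}-t_{2k+2m+1}-1)^+.$$

Combining this with (9) and (12) gives

$$0<\frac V\varepsilon\le\frac{\omega(I(t))-1}{m}-\sum_{g=1}^N(s_g-t_g)^2-\sum_{k=1}^{\bar k}(t_{2k}-t_{2k+2m+1}-1)^+.$$

The first term on the right is less than 1, and both sums are nonnegative integers. So both sums vanish, which makes $t$ consistent and monotone. By Lemma 3, $I(t)$ is stable, and $\omega(I(t))>1$.

*2.* Let $I$ be stable with $\omega(I)>1$. Choose a consistent monotone sequence with $I(t)=I$, and let $S$ be the regular cover with $s_g=t_g$. Within $S^+$, period 1 has both the largest $\lambda$ and the largest $\rho$.

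Let $K_0$ consist of the first group alone. By (8) and monotonicity, for each $k\in[0,\bar k]$ the periods of $K_k$ carry the $|K_k|$ smallest values of $\rho$ in $S^+$. Let $T$ be the set of tails, and give $\ell_k$ the coefficients in (4) with $q=N+1-|K_k|$. Since $\bar\alpha_q=\rho(S)-\rho(K_k)$ and $\Delta=4DN+\lambda(S_C)$,

$$f_{\ell_k}(A)=A-\delta_{\ell_k}-\bar\alpha_q=\lambda(S_C)-\theta'_k,\qquad \theta'_k:=\bar r_{\ell_k}-\rho(K_k).$$

Here $\theta'_0=0$, and $\theta'_k=\lambda(K_k)-D$ for $k\ge1$.

Let $\Lambda_j$ be the sum of the $j$ largest $\lambda_i$ in $S_C$. The condition in (4) becomes

$$\Lambda_{|K_k|-1}\le\theta'_k<\Lambda_{|K_k|}.$$

For $k=0$ it reads $0\le0<2D$. For $k\ge1$ it holds because $2D-10N\le\lambda_{(g)}\le2D$ and $D>10N^2$.

By considering $|Q|\le q$ and $|Q|>q$ in (5), we see that $\Psi(t)\ge\min\{t-\bar\alpha_q,\bar\beta_q\}$. So the inequality is valid by Proposition 2. For this inequality, (12) holds with equality when each $\theta_{\ell_k}$ is replaced by $\theta'_k$. By (9), $V=\varepsilon(\omega(I)-1)/m>0$.

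It remains to check the facet conditions. Let $\pi'x+\mu'y=\Delta'$ hold at all tight points of $F$.

- The point with $S\setminus\{1\}$ full and everything else closed is tight. It stays feasible and tight when a small period $j\notin S$ is opened with any production up to $a_j$. Hence $\pi'_j=\mu'_j=0$ for these periods.
- Opening period 1 instead, with $y_1=\rho_1<A$, also gives a tight point. Its constraint $j\in[1,p]$ has slack $\sigma_j$, which is positive for $j<p$. So a little production can be moved from any other $i\in S$ to period 1, and $\mu'$ is constant on $S$. After subtracting a multiple of (10), we may assume that $\mu'=0$ on $S$.
- By (1) with $Q=\{i\}$, for each $i\in S$ there is a tight point with exactly $S\setminus\{i\}$ open. Comparing with the previous point gives $\pi'=0$ on $S$ and $\Delta'=0$.

All points used so far vanish on $T$. Thus (2) defines a facet of the restriction, and the lifting is simple.

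For $d\in\{0,1\}$, open $\ell_k$ with production $A-d$, make $H$ full, and open $K_k$ with total production $\bar r_{\ell_k}+d\le a(K_k)$. Both points are feasible and tight, so $\pi'_{\ell_k}=\mu'_{\ell_k}=0$. Hence the lifting defines a facet of $conv(F)$. □

**Lower bounds.** Let $P_{\rm all}$ be the set of points of $LF$ that satisfy all liftings. Let $P_{\rm simple}$ be the set of points of $LF$ that satisfy all facet–defining simple liftings.

**Corollary 1.** *For each instance with three distinct capacities, let $P$ be any convex set with $P_{\rm all}\subseteq P\subseteq P_{\rm simple}$.*

1. *Deciding whether a given point of $LF$ lies outside $P$ is strongly $\mathcal{NP}$–hard. In particular, separation is strongly $\mathcal{NP}$–hard for every class of liftings that contains the facet–defining simple ones.*
2. *On an infinite family of these instances, every linear extended formulation of $P$ has $2^{\Omega(\sqrt n/\log n)}$ inequalities, and every semidefinite extended formulation has size $2^{n^{\Omega(1)}}$.*

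*Proof.* By Theorem 2, the points $\omega$ of the unit cube with $z(\omega)\in P$ form the set

$$X_G=\{\omega\ge0:\ \omega(I)\le1\text{ for all stable sets }I\}.$$

*1.* For $k\in[1,m]$, the vector $\omega=(1/k,\dots,1/k)$ lies outside $X_G$ exactly when $G$ has a stable set with more than $k$ vertices. The data, and all numerators and denominators of $z(\omega)$, are polynomially bounded.

*2.* A formulation of $P$ gives one of $X_G$ with $2m$ more inequalities. By anti-blocking duality [7], the stable set polytope of $G$ is described by nonnegativity and the inequalities $\omega\cdot\chi\le1$ for the vertices $\omega$ of $X_G$. Apart from $m$ rows, its slack matrix is therefore $(1-\omega(I))_{\omega,I}$, whose transpose is part of a slack matrix of $X_G$.

The least size of a linear or semidefinite formulation equals, up to an additive constant, the nonnegative or positive semidefinite rank of a slack matrix [9, 19]. Hence a formulation of $P$ yields one of the stable set polytope that is larger by only $O(m)$. There are $m$–vertex graphs whose stable set polytopes need linear formulations of size $2^{\Omega(m/\log m)}$ [8], and graphs that need semidefinite formulations of size $2^{m^{\Omega(1)}}$ [14]. A disjoint union of two such graphs of comparable size has both properties. Since $n=\Theta(m^2)$, the claim follows. □

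## 4. Conclusions

Polynomial separation of forward liftings extends from one capacity to two, even with the exact lifting function. Unless $\mathcal P=\mathcal{NP}$, it does not extend to three. The obstruction is already present among facets from [2] whose production coefficients are 0 or 1, and it survives every strengthening of the lifting from zero.

The bounds on formulation size are unconditional. Together with Proposition 1, they show that the closure can be superpolynomially harder to describe than the polytope it approximates. An efficient method that enforces these facets for three capacities must therefore use inequalities that are not implied by the liftings of bottleneck covers.

Two cases are not settled here. Theorem 1 does not treat the lifting of periods that precede the end of the cover. Theorem 2 does not treat seed inequalities obtained by fixing variables at nonzero values. We have also made no attempt to reduce the degree of the polynomial in Theorem 1.
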